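# Train Tracks without the Logarithm: Why Geometric Cars Are Cheap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every train car with $n$ wheels can cross a distance $\ell$ on $O(\ell\log n/n)$ feet of track, and some cars need that much. We ask whether the logarithm is needed when the wheel positions grow geometrically but are otherwise chosen by an adversary.

It is not. If each wheel is at least twice as far from the rear as the previous one, then $O(\ell/n)$ evenly spaced pillars suffice. If the ratio is large, then $(1+\varepsilon)\ell/n$ pillars suffice. For an arbitrary car, $\log n$ can be replaced by $\log 2k$, where $k$ is the largest number of wheels between consecutive powers of two.

The same arguments improve two results in number theory. Every lacunary sequence has a dilate whose first $N$ terms leave gaps of only $O(1/N)$ modulo one. Every integer sequence with $a_{i+1}/a_i\to\infty$ has an exact additive complement.

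---

**A Very Strange Car.** Picture a train car with one wheel about a foot from the rear, the next about two feet from the rear, then four, then eight. The twentieth wheel is a hundred miles away. Someone has to build a track for it, and track is sold by the foot.

We use the rules of Kuszmaul [4]. A ***car*** is a set $C\subseteq\{1,\dots,f\}$ of $n$ wheel positions. (Strictly, this is the rear quarter of a car, and the front quarter is treated separately.) A set of ***pillars*** $T\subseteq\{1,\dots,\ell\}$ ***supports*** the car if $(C+z)\cap T\neq\emptyset$ for every $z\in\{0,\dots,\ell-f\}$. A pillar serves at most $n$ offsets, so at least $(\ell-f+1)/n$ pillars are needed.

Kuszmaul shows that $O(\ell/n)$ pillars suffice for evenly spaced wheels, that $(1+\ln n)\ell/n$ suffice for all cars, and that a random subset of $\{1,\dots,2n\}$ needs the logarithm. Such bounds also appear in work on covering by translates [2, 5, 7]. To illustrate how odd a car can be, he draws one whose wheels form a geometric series. Is that car expensive, or does it only look that way?

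For exact powers of two, arithmetic comes to the rescue: $2$ is a primitive root modulo every power of $5$, as Ruzsa [13] exploited. But suppose an adversary places one wheel anywhere in each interval $[2^s,2^{s+1})$. Then there is no arithmetic to rely on.

**The Basic Observation: Every Wheel Brings Its Own Digit.** Put a pillar every $P$ feet, where $P$ is a real number, and let $\alpha=1/P$. The car stays up if the points $\alpha a$, for $a\in C$, leave no gap longer than $1/P$ modulo one. So we cut the circle into $m=\Theta(P)$ bins and try to get a wheel into each.

A wheel near $2^s$ can be sent to any bin by setting about $\log m$ binary digits of $\alpha$, starting from the $s$-th. Unfortunately, neighboring wheels want the same digits. If we aim wheels one by one, we can use only one in every $\log m$. If we choose the digits at random, we face a coupon collector's problem. Either way we lose a logarithm.

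Yet when a $p$-fraction of the bins is empty, hitting *some* empty bin ought to take only about $\log(1/p)$ digits. That would add up to $O(m)$ digits in all. The difficulty is that the digits already chosen determine both the empty bins and the behavior of the remaining wheels, and the two may conspire. We will therefore measure the empty bins by their *price* against the worst possible behavior of the remaining wheels, and drive that price to zero.

**What the Savings Are.** Say that a wheel $a$ has ***scale*** $s(a)=\lfloor\log_2a\rfloor$. We prove three bounds, none of which depends on $f$.

- If the wheels occupy $\sigma$ different scales, then $O(\ell/\sigma)$ evenly spaced pillars suffice (Theorem 3.2).
- If each scale holds at most $k$ wheels, then $O(\ell\log(2k)/n)$ pillars suffice (Theorem 4.1).
- If consecutive wheels have ratio at least $R(\varepsilon)$, then $(1+\varepsilon)\ell/n$ pillars suffice (Theorem 4.2).

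The closest earlier work concerns ***lacunary*** sequences, those with $a_{i+1}/a_i\ge1+\varepsilon$. Stefanescu [16] found a dilate whose first $N$ terms have maximal gap $O(\log N/N)$ modulo one, and left the true order open. Peres and Yang [9, 10] showed that the gap of almost every dilate is asymptotic to $\ln N/N$. Theorem 3.3 shows that the best dilate achieves the optimal order $1/N$.

Ruzsa [14] proved that a sequence has an exact additive complement (defined in Section 4.3) if $a_{i+1}/(ia_i)\to\infty$. Theorem 4.3 needs only $a_{i+1}/a_i\to\infty$.

**Paper Outline.** Section 1 shows that when the digits of $\alpha$ are somewhat random, the bins that get less than their share cost little more than a sparse random set. Section 2 defines the price and shows that sparse random sets are cheap. Section 3 combines these facts to build evenly spaced track. Section 4 gives three extensions. Implied constants are absolute unless we say otherwise.

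## 1 Throwing Wheels into Bins

Fix an integer $H\ge15$ and let $m=2^H$. The ***bins*** are the residues modulo $m$. Write $\alpha=\sum_{j\ge1}\omega_j2^{-j}$ with digits $\omega_j\in\{0,1\}$, and let $\alpha_j$ be the sum of the first $j$ terms.

The ***deadline*** of a wheel $a\ge1$ is $d=s(a)+H+1$. The wheel ***lands*** in bin $\lfloor ma\alpha_d\rfloor\bmod m$. Since $ma2^{-d}<1$, whatever the later digits are,

$$\text{a wheel that lands in bin }u\text{ has }\ ma\alpha\in[u,u+2)\pmod m.\tag{1}$$

For $0\le t<d$ we can write $ma\alpha_d=\theta+\rho N$. Here $\theta=ma\alpha_t$, the slope $\rho=a/2^{s(a)+1}$ lies in $[1/2,1)$, and $N$ is the integer with binary digits $\omega_{t+1}\cdots\omega_d$. The bounds on $\rho$ give a fact that we use repeatedly:

> **(∗)** As the last $h$ digits of $N$ vary, $\lfloor\theta+\rho N\rfloor$ runs through between $2^{h-1}$ and $2^h$ consecutive integers, taking each value once or twice.

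In particular, the last $H+1$ digits can send the wheel to any bin. If they are fair coin flips, each bin has probability at least $1/(2m)$.

We will measure sets of bins by a ***cost***, meaning a nonnegative set function $\nu$ that is monotone and subadditive. Let $S_p$ contain each bin independently with probability $p$. Call $\nu$ ***$\Lambda$-light*** if
$$\mathbb E[\nu(S_p)]\le\Lambda p^{1/10}m\qquad\text{for all }0<p\le1.$$

### 1.1 An Application of the Method of Conditional Probabilities

We begin with a process in which each step touches only a short arc of bins. Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{I+1}$ be a filtration. For $i\le I$, let $Y_i$ be a nonnegative $\mathcal G_{i+1}$-measurable vector indexed by the bins, and put $X_i=\mathbb E[Y_i\mid\mathcal G_i]$. Assume that, for some $1\le v\le m$ and $w>0$:

- each $X_i$ is supported on at most $v$ consecutive bins;
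- $\mathbb E[Y_i(u)^2\mid\mathcal G_i]\le wX_i(u)$ for every bin $u$.

Given $\lambda>0$ and $0<\eta<1$, we want to bound the cost of
$$F=\Big\{u:\ \sum_iX_i(u)\ge\lambda\ \text{ and }\ \sum_iY_i(u)<(1-\eta)\lambda\Big\}.$$
The plan is to give each bin a pessimistic estimator [1, 12], and to feed the estimators into the multilinear extension [3] of the cost.

Let $\tau=\eta/w$ and $p=\exp(-\eta^2\lambda/(2w))$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb E[e^{-\tau Y_i(u)}\mid\mathcal G_i]\le e^{-\tau(1-\eta/2)X_i(u)}.$$
The minimum of a supermartingale and a constant is a supermartingale, so
$$q_i(u)=\min\Big\{1,\ p\exp\Big(\tau\sum_{j<i}\big((1-\eta/2)X_j(u)-Y_j(u)\big)\Big)\Big\}$$
is one. It starts at $p$, and it ends at $1$ if $u\in F$.

Let $v'<2v$ be the least power of two that is at least $v$. Fix a residue class $Z$ of bins modulo $v'$. Define $\Phi(q)$ as the expected cost of a set that contains each $u\in Z$ independently with probability $q(u)$. Then $\Phi$ is affine and nondecreasing in each coordinate.

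Step $i$ can change $q(u)$ only if $X_i(u)>0$. At most one $u\in Z$ has this property, and $\mathcal G_i$ determines which. Hence $\Phi(q_i)$ is also a supermartingale, and
$$\mathbb E[\nu(F\cap Z)]\le\mathbb E[\Phi(q_{I+1})]\le\Phi(q_1)\le\mathbb E[\nu(S_p)].$$
Adding over the $v'$ classes proves the following.

**Lemma 1.1.** *For every $\Lambda$-light cost $\nu$, the set $F$ above satisfies*
$$\mathbb E[\nu(F)]\le2v\Lambda m\exp\Big(-\frac{\eta^2\lambda}{20w}\Big).$$

### 1.2 Forecasting One Digit at a Time

A ***schedule*** is a finite list of wheels with fixed starts $t_1\le t_2\le\cdots$ and fixed deadlines $d_1<d_2<\cdots$, where $H+1\le d_i-t_i\le2H$. Wheel $i$ lands in bin $\lfloor\theta_i+\rho_iN_i\rfloor\bmod m$. The slope $\rho_i\in[1/2,1)$ is fixed, $\theta_i$ is any function of the first $t_i$ digits, and $N_i$ has digits $\omega_{t_i+1}\cdots\omega_{d_i}$.

Suppose the digits after position $t_1$ are ***$\kappa$-noisy***: given the earlier digits, each takes either value with probability at most $\kappa$. These are the sources of Santha and Vazirani [15]. We use only $\kappa=1/2$, which means fair coins, and $\kappa=3/4$.

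Fix a window size $1\le r\le m$. For $0\le h\le2H$, define the ***forecast at lag $h$*** by
$$L_h(u)=\sum_i\Pr\big[\text{wheel }i\text{ lands in }\{u,\dots,u+r-1\}\ \big|\ \omega_1,\dots,\omega_{\max(d_i-h,\,t_i)}\big].$$
Thus $L_{2H}$ adds up the predictions made at the starts, while $L_0$ counts actual landings. For $\lambda>0$, $0<\eta\le1/2$ and an integer $0\le g\le2H/3$, we bound the cost of
$$F=\{u:\ L_{2H}(u)\ge\lambda\ \text{ and }\ L_g(u)<(1-\eta)\lambda\}.$$

Write each lag $h\in(g,2H]$ as $h=g+j$, and let $\eta_j=\eta/(2j^2)$. Define thresholds by $\lambda_{2H}=\lambda$ and $\lambda_{h-1}=(1-\eta_j)\lambda_h$. All of them are at least $(1-\eta)\lambda\ge\lambda/2$. So $F$ is covered by the sets
$$F_h=\{u:\ L_h(u)\ge\lambda_h\ \text{ and }\ L_{h-1}(u)<\lambda_{h-1}\}.$$

We apply Lemma 1.1 to each $F_h$. Let $\mathcal G_i$ be generated by the first $\max(d_i-h,t_i)$ digits, and let $Y_i$ be the $i$-th term of $L_{h-1}$. Because the deadlines strictly increase, $Y_i$ is $\mathcal G_{i+1}$-measurable. Its conditional mean $X_i$ is the $i$-th term of $L_h$.

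By (∗) we may take $v=\min(m,r2^h)$. Also by (∗), $Y_i(u)\le2r\kappa^{h'}$ with $h'=\min(h-1,H)$, so we may take $w=2r\kappa^{h'}$. Therefore
$$\mathbb E[\nu(F_h)]\le2r2^{h}\Lambda m\exp\Big(-\frac{\eta^2\lambda\kappa^{-h'}}{320\,rj^4}\Big).$$

Since $g\le2H/3$, we have $h'\ge g+(j-1)/4$. It follows that $\kappa^{-h'}=\Omega(\kappa^{-g}j^5)$. So the exponential is at most $y^j$, where $y=\exp(-c\eta^2\lambda\kappa^{-g}/r)$ and $c>0$ is an absolute constant.

If $y\le1/4$, the sum over $j\ge1$ is at most $8r2^g\Lambda my$. If $y>1/4$, the same bound holds because $\nu(F)\le\nu(S_1)\le\Lambda m$. We have shown:

**Lemma 1.2.** *For every schedule with $\kappa$-noisy digits and every $\Lambda$-light cost $\nu$, the set $F$ above satisfies*
$$\mathbb E[\nu(F)]\le8r2^g\Lambda m\exp\big(-c\,\eta^2\lambda\kappa^{-g}/r\big).$$

## 2 The Price of a Set of Bins

A ***block*** $b$ is a nonempty schedule whose starts are all $0$. It reads $2H$ digits and has $|b|\le H$ wheels. Its offsets $\theta_i$ are constants, which we take in $[0,m)$.

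A ***strategy*** $\mu$ is a $3/4$-noisy distribution on strings of $2H$ digits. Strategies form a compact convex set, since they are defined by the linear inequalities $\mu(\omega_1\cdots\omega_j)\le\frac34\mu(\omega_1\cdots\omega_{j-1})$. Let $\pi_{b,\mu}(u)$ be the probability that a uniformly random wheel of $b$ lands in $u$ under $\mu$.

For a nonnegative vector $x$ indexed by the bins, define
$$\|x\|_b=\min\{W\ge0:\ x\le W\pi_{b,\mu}\text{ for some strategy }\mu\}.$$
We identify sets with their indicator vectors. Then $\|S\|_b$ is the number of wheels needed to cover $S$ fractionally with copies of $b$. The ***price*** of $S$ is $\|S\|=\max_b\|S\|_b$.

Each $\|\cdot\|_b$ is monotone and homogeneous. It is also subadditive, since strategies can be mixed. So it is convex, and both it and the price are costs. For every block,

$$|S|\le\|S\|_b\le2m\qquad\text{and}\qquad\|\{u\}\|_b\le H(4/3)^{H+1}=O(m^{0.42}).\tag{2}$$

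The first inequality holds because $\pi_{b,\mu}$ sums to one, and the second comes from fair digits. For the third, use (∗) to find $H+1$ digits that send one wheel to $u$, and follow each of them with probability $3/4$.

Our goal in this section is to prove that the price is $O(1)$-light. Very small $p$ is easy. By (2) and subadditivity,

$$\mathbb E\|S_p\|=O(pm^{1.42})=O(p^{1/10}m)\qquad\text{for }p<m^{-1/2}.\tag{3}$$

For larger $p$ we first treat one block, and then all blocks at once.

### 2.1 An Application of Soft Local Times

Fix a block $b$. Let $\Lambda_b$ be the least number for which $\|\cdot\|_b$ is $\Lambda_b$-light. It is finite by (2) and (3). We will show that $\Lambda_b\le O(1)+\Lambda_b/2$.

Let $p_0\le1/2$ be a small absolute constant. For $p>p_0$, the bound (2) already gives $\mathbb E\|S_p\|_b=O(p^{1/10}m)$. So assume $m^{-1/2}\le p\le p_0$, and set $g=\lceil1.2\log_2(1/p)\rceil$. Then
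$$g\le2H/3,\qquad p^{-1.2}\le2^g\le2p^{-1.2},\qquad(4/3)^g\le2p^{-1/2}.$$

Call every $g$-th wheel of $b$, beginning with the first, ***steered***. There are $n_b\ge|b|/g$ of them. Run $M=\lceil16pm/n_b\rceil$ identical copies of $b$ on consecutive stretches of $2H$ digits. The steered wheels of all the copies form a schedule. The last $g$ digits of a steered wheel are its ***ending***, and different endings are disjoint. We choose all other digits by fair coins.

To choose the endings we use the soft local times of Popov and Teixeira [11]. Give each bin an independent Poisson clock of rate one. When we reach the ending of steered wheel $i$, let $X_i(u)$ be the fraction of the $2^g$ possible endings that land it in $u$. Then:

1. Run the clock of each bin $u$ at speed $X_i(u)$ until some clock rings, and pause them all. Let $\xi_i$ be the time this took.
2. Pick a uniformly random ending among those that land in the bin that rang.
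3. Flip each digit of that ending independently with probability $1/4$, and use the result.

Let $S$ be the set of bins whose clock first rings by its own time $-\ln(1-p)\le2p$. This set depends only on the clocks and is distributed as $S_p$. Clock $u$ runs for a total time $\sum_i\xi_iX_i(u)$. So every bin of $S$ either rings during the process or belongs to
$$F=\Big\{u:\ \sum_i\xi_iX_i(u)<2p\Big\}.$$
We now look at this process in two ways.

**With the Clocks Hidden.** Condition on everything observed before step 1 for wheel $i$. The clocks are memoryless and $\sum_uX_i(u)=1$. So $\xi_i$ is exponential with mean one, and the bin that rings has distribution $X_i$. The ending picked in step 2 is therefore uniform, and it stays uniform after step 3. Thus all the digits are independent fair coins.

With $r=1$, this gives $L_{2H}(u)\ge Mn_b/(2m)\ge8p$ and $L_g=\sum_iX_i$. Split $F$ according to whether $L_g(u)<4p$.

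- For the bins with $L_g(u)<4p$, apply Lemma 1.2 with $\kappa=\eta=1/2$ and $\lambda=8p$.
- For the others, apply Lemma 1.1 to $Y_i=\xi_iX_i$ with $\eta=1/2$ and $\lambda=4p$. By (∗) we can take $v=2^g$. Since $\mathbb E[\xi_i^2]=2$ and $X_i\le2^{1-g}$, we can take $w=2^{2-g}$.

If $p_0$ is small enough, the two bounds together give

$$\mathbb E\|F\|_b\le O(2^g\Lambda_bm)\,e^{-\Omega(p2^g)}\le O(p^{-1.2}\Lambda_bm)\,e^{-\Omega(p^{-0.2})}\le\tfrac12\Lambda_bp^{1/10}m.\tag{4}$$

**With the Clocks Revealed.** Now condition on the entire clock processes, which fixes $S$. Thanks to step 3, the digits of each copy are still $3/4$-noisy. The average $\mu$ of their $M$ conditional distributions is therefore a strategy.

Each time bin $u$ rings, no digit is flipped with probability $(3/4)^g$, and then a wheel lands in $u$. Hence
$$M|b|\,\pi_{b,\mu}(u)\ge(3/4)^g\Pr[u\text{ rings}\mid\text{clocks}],$$
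and so
$$\mathbf 1_S\le(4/3)^gM|b|\,\pi_{b,\mu}+\mathbb E[\mathbf 1_F\mid\text{clocks}].$$
Apply $\|\cdot\|_b$, use convexity, and average over the clocks. Since $M|b|\le16pmg+H$, inequality (4) yields
$$\mathbb E\|S_p\|_b\le2p^{-1/2}(16pmg+H)+\tfrac12\Lambda_bp^{1/10}m\le\big(O(1)+\tfrac12\Lambda_b\big)p^{1/10}m.$$
This bound now holds in all three ranges of $p$. We conclude that $\Lambda_b=O(1)$, uniformly in $b$ and $H$.

### 2.2 An Application of McDiarmid's Inequality

The price allows the block to be chosen after the set is known. Fortunately there are not many different blocks.

A wheel's landing rule is the map $N\mapsto\lfloor\theta+\rho N\rfloor$ on $0\le N<m^2$. It is determined by the position of $(\theta,\rho)$ relative to the $O(m^4)$ lines $\theta+\rho N=z$, where $z$ is an integer between $0$ and $m+m^2$. These lines cut the plane into $O(m^8)$ faces. A block has at most one wheel for each of $H$ deadlines, so there are only $e^{O(H^2)}$ different functions $\|\cdot\|_b$.

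To take a union bound over them we use the following.

**Theorem 2.1** (McDiarmid [6]). *Suppose a function of $m$ independent variables changes by at most $D$ when any one variable changes. Then for $y>0$, it exceeds its mean by $yD\sqrt m$ with probability at most $e^{-2y^2}$.*

By (2), this applies to $\|S_p\|_b$ with $D=O(m^{0.42})$. Taking the union bound and integrating over $y$ gives
$$\mathbb E\|S_p\|\le\max_b\mathbb E\|S_p\|_b+O(Hm^{0.92}).$$
For $p\ge m^{-1/2}$ we have $p^{1/10}m\ge m^{0.95}$, which absorbs the last term. Smaller $p$ is covered by (3). This establishes our goal.

**Lemma 2.2.** *There is an absolute constant $\Lambda$ such that the price is $\Lambda$-light for every $H\ge15$.*

## 3 Building Evenly Spaced Track

### 3.1 A Randomized Algorithm for Filling Bins

Suppose the first $j$ digits of $\alpha$ are fixed, and a nonempty set $S$ of bins needs filling. We have a set $B$ of wheels with distinct scales, all in $[j,j']$.

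We first separate the wheels into groups that use different digits, as is usual for lacunary sequences [8, 9]. Discard the $2H$ largest wheels. Cut the scales into the intervals $[j+iH,\,j+(i+1)H)$. Keep the intervals with $i$ even or those with $i$ odd, whichever hold more wheels.

Consider a nonempty kept interval with left end $t$. Once the first $t$ digits are known, its wheels form a block that reads digits $t+1,\dots,t+2H$. These stretches are disjoint and end by position $j'$. We cannot say in advance which block will appear, but the price accounts for all of them.

Let $\delta_i=4^{-i}\|S\|/m$, so that $\delta_i\le2$. We work in rounds $i=0,1,\dots$. Let $U_i$ be the set of bins of $S$ that are still empty when round $i$ begins. We maintain the invariant $\|U_i\|\le\delta_im$.

In round $i$, let $\lambda_i$ be a large constant times $\ln(4/\delta_i)$. Take the next few blocks, until they hold at least $\lambda_i\delta_im$ wheels. On reaching a block $b$, draw its digits from a strategy $\mu$ with $\mathbf 1_{U_i}\le\delta_im\,\pi_{b,\mu}$. Such a strategy exists by the invariant. Between blocks, use fair coins.

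The wheels of the round form a schedule with $3/4$-noisy digits. With $r=1$, every $u\in U_i$ has $L_{2H}(u)\ge\lambda_i$, and every $u\in U_{i+1}$ has $L_0(u)=0$. Lemmas 1.2 and 2.2, with $g=0$ and $\eta=1/2$, give
$$\mathbb E\|U_{i+1}\|\le8\Lambda me^{-c\lambda_i/4}\le\delta_{i+1}m.$$
Fix an outcome that does at least this well, and go on to the next round.

After at most $H$ rounds we have $\delta_im<1$. By (2), no empty bin is left. The number of wheels used is at most
$$\sum_{i<H}(\lambda_i\delta_im+H)=O\big(\sqrt{\delta_0}\,m+H^2\big).$$
The algorithm therefore proves the following.

**Lemma 3.1.** *There is an absolute constant $K_0$ with this property. Let the first $j$ digits be fixed arbitrarily, and let $S$ be a set of bins. Let $B$ consist of at least $K_0(\sqrt{m\|S\|}+H^2)$ wheels with distinct scales in $[j,j']$. Then digits $j+1,\dots,j'$ can be chosen so that every bin of $S$ receives a wheel of $B$ whose deadline is at most $j'$.*

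Since the earlier digits are arbitrary, the lemma can be applied to consecutive groups of wheels, one after another.

### 3.2 From Bins to Pillars

Suppose the car occupies $\sigma$ scales. We may assume $\sigma$ is large, since otherwise a pillar at every foot will do. Let $m=2^H$ be the largest power of two with $K_0(2m+H^2)+H\le\sigma$, so that $m=\Theta(\sigma)$.

Keep one wheel from each occupied scale that is at least $H$. Let the first $H$ digits of $\alpha$ be those of $4/m$, and use Lemma 3.1 to fill every bin. The spacing $P=1/\alpha$ then lies between $m/5$ and $m/4$.

By (1), every arc $[y,y+3)$ modulo $m$ contains a point $ma\alpha$. So for every real offset $z$, some wheel $a$ has $m\alpha(a+z)\in[0,3)$ modulo $m$. That wheel lies less than $3P/m<1$ feet past a multiple of $P$. When $z$ is an integer, it sits at $\lceil iP\rceil$ for some integer $i$. This proves our main theorem.

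**Theorem 3.2.** *If the wheels of a car occupy $\sigma$ different scales, then there is a real $P=\Omega(\sigma)$ such that pillars at $\lceil P\rceil,\lceil2P\rceil,\lceil3P\rceil,\dots$ support the car. In particular, $O(\ell/n)$ pillars suffice whenever consecutive wheels have ratio at least $2$.*

Nothing in Lemma 3.1 requires the wheels to be integers, or the car to end. Consider an infinite real sequence with ratios at least $1+\varepsilon$, where $0<\varepsilon\le1$. Rescale it so that $a_1=1$. Each scale holds $O(1/\varepsilon)$ terms, and we keep the first.

Cut the kept terms into consecutive groups of sizes $\lceil K_0(2^{H+1}+H^2)\rceil$ for $H=15,16,\dots$. Use each group in turn to fill all $2^H$ bins. Unless $\varepsilon N=O(1)$, the first $N$ terms contain a whole group with $2^H=\Omega(\varepsilon N)$. By (1), that group leaves no gap longer than $3/2^H$. We obtain:

**Theorem 3.3.** *Let $0<\varepsilon\le1$, and let $a_1,a_2,\dots$ be positive reals with $a_{i+1}\ge(1+\varepsilon)a_i$. There is a real $\alpha$ such that, for every $N$, the points $\alpha a_1,\dots,\alpha a_N$ have maximal gap $O(1/(\varepsilon N))$ modulo one.*

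## 4 Three Extensions

If the pillars need not be evenly spaced, we can use a second multiplier $\beta$ alongside $\alpha$. This leads to three further results:

- **Crowded Cars (Section 4.1).** The logarithm is charged only to wheels that share a scale.
- **Nearly Perfect Track (Section 4.2).** Large ratios bring the constant down to $1+\varepsilon$.
- **Infinitely Long Cars (Section 4.3).** Both bounds carry over to additive complements.

We need two simple tools.

**Boxes.** Suppose every box $[y,y+p)\times[y',y'+q)$ modulo one contains a point $(\alpha a,\beta a)$ with $a\in C$. Pick one such box at random, and put a pillar at $x$ whenever $(\alpha x,\beta x)$ lies in it. This track supports the car, and its expected size is at most $pq\ell$. So some track has at most $pq\ell$ pillars.

**Aiming.** Suppose $b_1<b_2<\cdots$ is a finite list with ratios at least $Q\ge2$. Given $\beta_0$ and targets $z_i$, choose $\varphi_i\in[0,1)$ in order so that
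$$b_i\Big(\beta_0+\sum_{j\le i}\varphi_j/b_j\Big)\equiv z_i\pmod1.$$
Let $\beta=\beta_0+\sum_j\varphi_j/b_j$. Summing a geometric series shows that $\beta b_i\in[z_i,z_i+2/Q]$ modulo one. Likewise, $0\le\beta a-\beta_0a\le2/Q$ for every wheel $a\le b_1/Q$.

### 4.1 Crowded Cars

Suppose each scale holds at most $k$ wheels. We may assume that $k$ exceeds a large constant. We may also assume $n\ge k^{10}$, since otherwise the bound $(1+\ln n)\ell/n$ of [4] is already $O(\ell\log k/n)$.

The idea is to use $\beta$ to split the car into uncrowded colors, and then to fill every bin with every color. Let $M=k^3$, and let $K$ be a large constant times $\ln k$. Let $m$ be the power of two with $n/(2KM)<m\le n/(KM)$.

**Coloring the Rear Half.** Consider the $n'=\lceil n/2\rceil$ smallest wheels. Choose $\beta_0,\gamma\in[0,1)$ uniformly and independently, and give wheel $a$ the color $\lfloor M(\beta_0a+\gamma)\rfloor\bmod M$. Because the wheels are distinct integers, these colors are uniform and pairwise independent.

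Fix a color. By Chebyshev's inequality, it has fewer than $n'/(2M)$ wheels with probability at most $4M/n'$. The expected number of pairs of its wheels that share a scale is at most $n'k/(2M^2)$. So there are more than $n'/(4M)$ such pairs with probability at most $2k/M$.

Thus, with probability at least $1-3/k^2$, the color occupies at least $n'/(4M)\ge Km/8$ scales. In that case call it ***good***.

**Throwing the Rear Half.** Choose the digits of $\alpha$ by fair coins, up to the last deadline $j$ in the rear half. Let $F_\chi$ be the set of bins that receive no wheel of color $\chi$.

For a good color, one wheel from each of its scales forms a schedule, with starts $t=s(a)$. With $r=1$ it has $L_{2H}\ge K/16$ everywhere. Lemma 1.2 gives
$$\mathbb E\|F_\chi\|\le8\Lambda me^{-cK/64}\le m/k^4.$$
For any other color, $\|F_\chi\|\le2m$. Averaging over the coloring as well, $\mathbb E\sqrt{m\|F_\chi\|}=O(m/k^2)$. So we can fix an outcome in which Lemma 3.1 can fill all the sets $F_\chi$ using a total of
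$$O(Mm/k^2+MH^2)=O(n/k^2)$$
wheels.

**Repairing with the Front Half.** The remaining wheels occupy $\Omega(n/k)$ scales. Let $\Delta=\lceil\log_2M\rceil+3$. Keep one wheel from every $\Delta$-th occupied scale above $j+\Delta$. This leaves $\Omega(n/(k\log k))$ wheels, which is more than enough. Give each color $\chi$ a consecutive group of them, and use that group to fill $F_\chi$.

These wheels have ratios at least $4M$, both to one another and to the rear half. So we can aim them with $Q=4M$, sending those of color $\chi$ to $\chi/M-\gamma$. Afterwards every wheel of color $\chi$, in either half, has $M(\beta a+\gamma)\in[\chi,\chi+2)$ modulo $M$.

Every bin now holds every color. By (1), every box with sides $3/m$ and $3/M$ contains a wheel. Its area is $O(K/n)$, which gives the following.

**Theorem 4.1.** *If a car has $n$ wheels, with at most $k$ in each interval $[2^s,2^{s+1})$, then it is supported by a track with $O(\ell\log(2k)/n)$ pillars.*

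This is optimal for bounded $k$, and by [4] it is optimal for $k=n$. We do not prove a matching lower bound for intermediate $k$.

### 4.2 Nearly Perfect Track

Now suppose consecutive wheels have ratio at least $R\ge2$. This time we choose $\alpha$ first and the colors afterwards.

Fix $0<\eta<1/10$ and let $r=\lceil1/\eta\rceil$. Let $K$ be large in terms of $\eta$, and assume for now that $n$ is large in terms of both. Choose $m=2^H$ with $K\le n/m<2K$. Reserve the $\lceil\eta n\rceil$ largest wheels. The other wheels of scale at least $H$ number at least $(1-2\eta)n$. Make them a schedule with starts $t=d-2H$, and use fair digits up to their last deadline.

Given the digits up to its start, a wheel's value $\theta+\rho N$ is uniform on a progression of $m^2$ terms with step $\rho$. This progression passes through at least $\rho m-2$ complete copies of any window of $r$ bins. It has at least $(r-1)/\rho$ terms in each. So the wheel lands in the window with probability at least $(1-4/m)(r-1)/m$, and every $u$ has
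$$L_{2H}(u)\ge\lambda:=(1-4\eta)\,rn/m.$$

Let $F$ be the set of bins $u$ whose window receives fewer than $(1-\eta)\lambda$ wheels. By Lemma 1.2 we can fix the digits so that $\|F\|\le8r\Lambda me^{-c\eta^2K/2}$.

Let $q=\lfloor(1-\eta)\lambda\rfloor\le2rK$. Skip the first $H+1$ reserved wheels, and use Lemma 3.1 to fill $F$ a total of $q$ times. The reserve is large enough, because this takes
$$O\big(r^{3/2}ne^{-c\eta^2K/4}+rKH^2\big)\le\eta n/2$$
wheels. Set all later digits to zero. Every window of $r$ bins now holds at least $q$ wheels.

Let $M=q-1$, which is at least $(1-6\eta)rn/m$. List all the wheels in cyclic order of their bins. Since $n\ge M^2$, the list can be cut into runs of length $M$ or $M+1$. Color the first $M$ wheels of each run $0,\dots,M-1$, and color any extra wheel $0$. Any $q$ consecutive wheels include every color, and hence so does every window.

If $R\ge4rK/\eta$, we can aim each wheel of color $\chi$ into $[\chi/M,(\chi+\eta)/M]$. By (1), every box with sides $(r+2)/m$ and $(1+\eta)/M$ then contains a wheel. Its area is at most
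$$\frac{(1+2\eta)(1+\eta)}{1-6\eta}\cdot\frac1n.$$

It remains to treat $n$ bounded in terms of $\eta$. In that case aim the $i$-th wheel at $i/n$. Boxes with sides $1$ and $(1+\eta)/n$ then work once $R\ge2n/\eta$. Taking $\eta$ small, we have proved:

**Theorem 4.2.** *For every $\varepsilon>0$ there is an $R$, independent of $n$, such that every car whose consecutive wheels have ratio at least $R$ is supported by at most $(1+\varepsilon)\ell/n$ pillars.*

### 4.3 Infinitely Long Cars

For a set $A$ of positive integers, write $A(x)=|A\cap[1,x]|$. A set $B$ of positive integers is an ***additive complement*** of $A$ if $A+B$ contains all large integers. This forces $A(x)B(x)\ge x-O(1)$. The complement is ***exact*** if $A(x)B(x)/x\to1$. As in Ruzsa's work [14], we build complements by joining finite coverings.

Let $A=\{a_1<a_2<\cdots\}$ be infinite, with at most $k$ elements of each scale. Then

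$$A(x)-A(x/y)=O(k\log2y)\qquad\text{for }y\ge1.\tag{5}$$

Let $x_1=a_1$, and define
$$x_{j+1}=x_j+\big\lceil x_j/\sqrt{A(x_j)}\big\rceil,\qquad f_j=\lfloor x_j/A(x_j)\rfloor,\qquad\ell_j=x_{j+1}-x_j+f_j.$$
Then $\ell_j\sim x_{j+1}-x_j$. By (5), the car $C_j=A\cap[1,f_j]$ has $(1-o(1))A(x_j)$ wheels.

For large $j$, let $T_j$ be a smallest track of length $\ell_j$ that supports $C_j$. Theorem 4.1 gives
$$|T_j|\le(\Gamma+o(1))\,\frac{x_{j+1}-x_j}{A(x_j)}$$
with $\Gamma=O(\log2k)$. If $a_{i+1}/a_i\to\infty$, we can take $\Gamma=1$. Indeed, for each $\varepsilon$, Theorem 4.2 applies once a bounded number of wheels is removed.

Let $B$ be the union of the sets $x_{j+1}-T_j\subseteq[x_j-f_j,\,x_{j+1})$ over large $j$. For an integer $y\in[x_j,x_{j+1})$, the track $T_j$ supports $C_j$ at offset $x_{j+1}-y$. This says that $y\in A+B$, so $B$ is a complement.

Finally we count. Only indices with $x_{j+1}\le(1+o(1))x$ contribute to $B(x)$. Those with $x_j<x/A(x)^2$ contribute $O(x/A(x)^2)$ elements in total. By (5), the others have $A(x_j)\ge(1-o(1))A(x)$. Summing gives $B(x)\le(\Gamma+o(1))x/A(x)$, and with it our last theorem.

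**Theorem 4.3.** *Let $A=\{a_1<a_2<\cdots\}$ be an infinite set of positive integers with at most $k$ elements in each interval $[2^s,2^{s+1})$. Then $A$ has an additive complement $B$ with*
$$\limsup_{x\to\infty}\frac{A(x)B(x)}{x}=O(\log2k).$$
*In particular, every lacunary sequence of integers has a complement with $A(x)B(x)=O(x)$, where the constant depends on the ratio. If $a_{i+1}/a_i\to\infty$, then $A$ has an exact complement.*
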